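# Sufficient Conditions for the Multiple-Access Channel with Correlated Sources That Are Tight for Group Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lossless transmission of correlated sources over a $K$-user discrete memoryless Multiple-Access Channel (MAC) is considered. We derive single-letter sufficient conditions in which the auxiliary random variable is uniform on a finite group. For three users they contain the conditions of Heidari, Shirani and Pradhan, in the later form given by Heidari and Pradhan, and the gain in rate can be arbitrarily large. We prove a matching converse for every source that is uniform on a subgroup of a product of finite groups. For such sources, this determines the optimal rate over every MAC as a limit of finite linear programs, with an explicit, exponentially small error. The class includes two independent fair bits together with their modulo-two sum.

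## I. Introduction

With a single sender, the source code and the channel code can be designed separately at no loss. With several senders this fails, because compression removes correlation that could have coordinated the channel inputs. Cover, El Gamal and Salehi (CES) demonstrated this for the MAC [1].

In their problem, each transmitter sees one component of a memoryless source and the receiver must recover all components. The answer is known for every channel when the sources consist of independent messages, each given to a subset of the transmitters. Slepian and Wolf [2] solved this case for two users and Han [3] for any number. For general sources the CES conditions are sufficient, but Dueck [4] showed that they are not necessary. Necessary conditions appear in [5]. Padakandla [6] improved on CES for two sources with a nearly common part.

Algebraic codes can exploit dependence that is not a shared message [7], [8]. Heidari, Shirani and Pradhan [9] considered three sources with functions that sum to zero in a prime field. They added a linear layer to the CES scheme and obtained a strict improvement. Heidari and Pradhan [10] completed these conditions with further inequalities and proved optimality on one particular channel. To our knowledge, theirs are the best single-letter conditions that use such structure, and the optimal rate over a general MAC was unknown even for two fair bits and their sum.

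In this work, we replace all the layers of these schemes by one ensemble. We fix a finite group and draw uniformly from all maps into it that the transmitters can evaluate without communicating. This gives three results.

1. Theorem 1 gives sufficient conditions for any finite source and any number of users. They contain those of [10], with inequalities read strictly as usual.
2. Theorem 2 shows that they give the optimal rate on every MAC when the source is uniform on a group, Abelian or not. This rate is computable to any accuracy.
3. For any $R$ and $\ell$, there is a three-user example in which we send $R$ source symbols per channel use, while the $\ell$-letter extension of [10] cannot send one.

We do not claim necessity for other sources, or that our conditions contain those of [6].

Several tools come from earlier work. Error events are indexed by subgroups in the analysis of Abelian group codes [11], [12], and by subspaces in [10], [13]. Our converse begins with the standard step of [3], [5], which leaves an auxiliary variable of unbounded size. Bounding that size resembles dimension reduction for non-interactive simulation [14]. We do it with a group version of restriction to a random affine subspace, a familiar device in property testing.

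Section II states the problem and Section III recalls the known conditions. Section IV presents the new conditions, Section V the converse, and Section VI the examples. Section VII concludes.

## II. Preliminaries and Problem Statement

### A. Notations

All alphabets are finite and logarithms are binary. We write $S=(S_1,\dots,S_K)$, and similarly for $X$ and $V$. Sequences are bold, $\mathbf s=(s(1),\dots,s(n))$, and $\mathbf s_i$ is the sequence of user $i$. We write

$$a\prec b\quad\text{if}\quad a<b\ \text{ or }\ a=0 .$$

The identity of a group is $e$. The coset of a normal subgroup $N$ that contains $v$ is $vN$, or $v+N$ in additive notation. Finally,

$$L_r=\{v\in\mathbb Z_r^3:\ v_1+v_2+v_3=0\}.$$

### B. $K$-User MAC with Correlated Sources

The source is i.i.d. with Probability Mass Function (PMF) $p(s)$ and support $\Omega$. The channel $p(y|x)$ is memoryless. A $(k,n)$ code has encoders $\mathcal S_i^k\to\mathcal X_i^n$ and a decoder that estimates all $K$ source sequences from the $n$ outputs.

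**Definition 1.** A rate $\rho$ is *achievable* if there are $(\lfloor\rho n\rfloor,n)$ codes whose error probability tends to zero as $n\to\infty$. The supremum of achievable rates is $C(S)$. The source can be *reliably transmitted* if rate $1$ is achievable.

One can lower $k$ without increasing the error probability, by fixing the surplus source symbols at their best values. So $C(S)>1$ is sufficient for reliable transmission, and $C(S)\ge1$ is necessary.

### C. Common Parts and Group Sources

For a nonempty set $A$ of users, $W_A$ is the common part of $(S_i)_{i\in A}$ [15]. It is the finest random variable that is a function of each of these sources. Thus $W_{\{i\}}=S_i$, and $W_{A'}$ is a function of $W_A$ when $A'\supseteq A$.

For three users and a prime $q$, a *$q$-additive common part* [9] is a random element $T$ of $L_q$ such that $T_i$ is a function of $S_i$. We allow $T$ to be constant.

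**Definition 2.** A *$K$-user group* is a subgroup $G$ of a product $G_1\times\dots\times G_K$ of finite groups. A *group source* is a source that is uniform on a $K$-user group.

Such random variables are also called homomorphic [16]. They include independent uniform messages shared among subsets of users, and arbitrary linear functions of a uniform vector over a finite field. We regard $G^m$ as a $K$-user group inside $\prod_iG_i^m$.

## III. The CES Scheme with a Linear Layer

We state the three-user conditions of [10] in compact form. Let $V$ be uniform on $L_q$ and consider a PMF

$$p(s)\,p(v)\,p(u_{123})\prod_{b\in\{12,13,23\}}p(u_b|w_b,u_{123})\prod_{i=1}^3p(x_i|s_i,u_{123},u_{ij},u_{ik},v_i),\tag{1}$$

where $\{i,j,k\}=\{1,2,3\}$. Put $U_{\{i\}}=X_i$. For a family $\mathcal A$ of sets of users, write $W_{\mathcal A}=(W_A)_{A\in\mathcal A}$ and $U_{\mathcal A}=(U_A)_{A\in\mathcal A}$.

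Call a pair $(\mathcal A,D)$ *admissible* if

- $\mathcal A$ is a possibly empty family of nonempty subsets of $\{1,2,3\}$ that is closed under taking supersets, and
- $D$ is a subspace of $L_q$ on which the $i$th coordinate vanishes whenever $\{i\}\in\mathcal A$.

**Proposition 1** ([10, Theorem 1]). *A source with a $q$-additive common part $T$ can be reliably transmitted if, for some PMF (1) and all admissible $(\mathcal A,D)$,*

$$H(S|W_{\mathcal A},T+D)\prec I(X;Y|W_{\mathcal A},U_{\mathcal A},T+D,V+D).\tag{2}$$

In the numbering of [10], families with two singletons give (5a) and those with one give (5b) and (5c). Nonempty families with no singleton give (5d) and (5g), and the empty family gives (5e) and (5f). With three singletons the left side is zero. Both [9] and [10] print weak inequalities. As usual, their random coding arguments need strictness when the left side is positive, and we read them in that way.

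If the inputs ignore $V$ and $T$ is constant, (2) is the three-user CES condition. Theorem 1 of [9] imposes (2) only for subspaces defined by the vanishing of coordinates. For $q=2$ these are all the subspaces. For odd $q$, the further inequalities of [10] cannot be omitted (Appendix F). We therefore compare with Proposition 1.

## IV. New Sufficient Conditions

The linear layer in (1) supplies one field symbol to each user per channel use, and it sees only relations that hold in a field. Both restrictions cost rate.

**Example 1.** Let $S$ be uniform on $L_4$. Every additive common part is a function of $S\bmod2$ (Appendix D), so it captures at most half of the entropy. Yet if all users multiply their sequences by the same matrix over $\mathbb Z_4$, they obtain as many zero-sum triples over $\mathbb Z_4$ as they wish for each channel use.

The next definition collects all operations of this kind.

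**Definition 3.** Fix a source and a $K$-user group $G$. A map $\phi:\Omega^n\to G$ is *local* if, for each $i$, its $i$th component depends only on $\mathbf s_i$. Let $\mathcal F_n$ be the set of local maps. For a normal subgroup $N$ of $G$, let

$$T_N(s)=\big(\tau(s)N\big)_{\tau\in\mathcal F_1}.$$

We call $T_N=T_N(S)$ the *common part modulo $N$*.

The set $\mathcal F_n$ is a finite group under pointwise multiplication, and it contains the constant maps. The variable $T_N$ is a function of a single source symbol. In Example 1 with $G=L_4$, it is equivalent to the coset $S+N$.

**Theorem 1.** *Let $G$ be any $K$-user group and let $V$ be uniform on $G$. Let $Q$ be a time-sharing variable, with $S,V,Q$ independent, and let $X_i=f_i(S_i,V_i,Q)$. The source $S$ can be reliably transmitted if, for every normal subgroup $N$ of $G$,*

$$H(S|T_N)\prec I(X;Y|T_N,VN,Q).\tag{3}$$

*Proof.*

**Codebook Generation:** Draw $\Phi_1,\dots,\Phi_n$ uniformly from $\mathcal F_n$ and $Q(1),\dots,Q(n)$ from the PMF of $Q$, all independently.

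**Encoding:** Let $V(t)=\Phi_t(\mathbf S)$. By locality, transmitter $i$ can compute $V_i(t)$. It sends $f_i(S_i(t),V_i(t),Q(t))$ at time $t$.

**Decoding:** The receiver outputs a sequence in $\Omega^n$ of largest posterior probability.

Appendix A shows that, under (3), the error probability averaged over the codebook tends to zero. ∎

The next two statements are proved in Appendix B.

**Proposition 2.** *If a source and a channel satisfy the conditions of Proposition 1, then they satisfy those of Theorem 1.*

**Corollary 1.** *Let $S$ have any distribution on a $K$-user group $G$. Let $V$ be uniform on $G^m$ and independent of $Q$, and let $X_i=f_i(V_i,Q)$. If*

$$\rho\,H(S|SN)\le I(X;Y|VN^m,Q)$$

*for every normal subgroup $N$ of $G$, then $C(S)\ge\rho$. If moreover $\rho>1$, the conditions of Theorem 1 hold with the group $G^m$.*

## V. A Matching Converse for Group Sources

Let $S$ be uniform on a nontrivial $K$-user group $G$, and let $\nu$ be the number of nontrivial normal subgroups of $G$. For $m\ge1$ define

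$$C_m=\max\ \min_{N\ne\{e\}}\ \frac{I(X;Y|VN^m,Q)}{\log|N|}.\tag{4}$$

The minimum is over normal subgroups. The maximum is over $Q$ and functions $X_i=f_i(V_i,Q)$, where $V$ is uniform on $G^m$ and independent of $Q$.

Each value of $Q$ selects one of finitely many tuples of functions, and the mutual informations are linear in the PMF of $Q$. So (4) is a finite linear program.

**Theorem 2.** *For every nontrivial group source, every discrete memoryless MAC and every $m\ge1$,*

$$C_m\ \le\ C(S)\ \le\ C_m+\log\big(1+\nu|\mathcal Y|\,2^{-m}\big).$$

*In particular, $C(S)=\lim_mC_m$. If this limit exceeds $1$, the conditions of Theorem 1 hold. If it is below $1$, no scheme transmits the source reliably.*

**Remark 1.** Accuracy $\epsilon\in(0,1)$ is reached at $m=\lceil\log(2\nu|\mathcal Y|/\epsilon)\rceil$. Formula (4) involves one channel use for every $m$.

The main step is the following lemma, proved in Appendix C.

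**Lemma 1.** *For all $k,m\ge1$, we have $C_k\le C_m+\log(1+\nu|\mathcal Y|2^{-m})$.*

*Proof of Theorem 2.* Since $H(S|SN)=\log|N|$, Corollary 1 gives $C(S)\ge C_m$. It also gives the conditions of Theorem 1 when $C_m>1$.

For the upper bound, take a $(k,n)$ code with error probability $\epsilon_n$. For each nontrivial normal $N$, Fano's inequality and memorylessness give

$$
\begin{aligned}
k\log|N|=H(\mathbf S|\mathbf SN^k)&\le I(\mathbf S;\mathbf Y|\mathbf SN^k)+1+\epsilon_nk\log|G|\\
&\le\sum_{t=1}^nI\big(X(t);Y(t)\,\big|\,\mathbf SN^k\big)+1+\epsilon_nk\log|G|.
\end{aligned}
$$

Take $V=\mathbf S$ and let $Q$ be a uniform time index. This is a feasible choice in (4) for $m=k$. As $\log|N|\ge1$,

$$\frac kn\le C_k+\frac{1+\epsilon_nk\log|G|}{n}.$$

Apply Lemma 1 and let $n\to\infty$ with $k=\lfloor\rho n\rfloor$ and $\epsilon_n\to0$. ∎

For prime $q$, the nontrivial subgroups of $L_q$ are $L_q$ itself and its $q+1$ lines. This settles the uniform case of the source that motivated [9].

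**Corollary 2.** *Let $q$ be prime, let $S_1,S_2$ be independent and uniform on $\mathbb F_q$, and let $S_3=-(S_1+S_2)$. Over any three-user MAC,*

$$C(S)=\frac1{\log q}\lim_{m\to\infty}\max\ \min\Big\{\tfrac12I(X;Y|Q),\ \min_{(a,b)\in\mathbb F_q^2\setminus\{0\}}I(X;Y|aV_1+bV_2,Q)\Big\}.$$

*Here $V_1,V_2,Q$ are independent, $V_1$ and $V_2$ are uniform on $\mathbb F_q^m$, $V_3=-(V_1+V_2)$, and $X_i=f_i(V_i,Q)$.*

## VI. Improvements over the Earlier Conditions

We first show that the inclusion in Proposition 2 is strict, for nonuniform as well as uniform sources.

**Example 2.** Let $r\in\{2,4\}$ and let $S$ have any distribution whose support is $L_r$. The case $r=2$ covers the sources of [9, Example 2] with both parameters in $(0,1)$. Each input lies in $\mathbb Z_r^d$. If $X_1+X_2+X_3=0$, the output is $X$ with probability $\lambda$ and an erasure otherwise. If the sum is nonzero, the output is an erasure.

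Set $(\beta,c)=(H(S),5)$ for $r=2$, and $(\beta,c)=(H(S|S\bmod2),3)$ for $r=4$. In both cases $\beta>0$.

**Lemma 2.** *Suppose $\lambda(\ell+c/\beta)\le1$. For every $d$, the conditions of Proposition 1, applied to blocks of $\ell$ source symbols and $\ell$ channel uses, fail for every $q$, every $T$ and every PMF (1). For $r=4$ they still fail if $T_i$ and $V_i$ may take values in arbitrary finite vector spaces.*

The proof is in Appendix D.

**Lemma 3.** *In Example 2, $C(S)\ge\lambda d$. The conditions of Theorem 1 hold if $\lambda d>1$.*

*Proof.* Use Corollary 1 with $G=L_r$, $m=d$ and $X=V$. For every subgroup $N$,

$$I(X;Y|V+N^d)=\lambda d\log|N|\ge\lambda d\,H(S|S+N).\qquad∎$$

**Remark 2.** Given $\ell$ and $R$, take $\lambda=(\ell+c/\beta)^{-1}$ and $d>R/\lambda$. Rate $R$ is then achievable, while no extension of Proposition 1 with at most $\ell$ letters reaches rate $1$. A small instance is the uniform source on $L_4$ with $d=3$ and $\lambda=2/5$. There $C(S)\ge6/5$ and Proposition 1 does not apply.

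The next example shows that the limit in Theorem 2 cannot be replaced by a finite $m$, even for a fixed channel and with randomized input maps.

**Example 3.** Let $S$ be uniform on $L_2$. User $i$ sends $X_i=(B_i,J_i)\in\{0,1\}\times\mathbb Z_{112}$. The output alphabet consists of the 49 pairs $(b,j)$ with $b\in\{0,1\}^3\setminus\{111\}$ and $j\in\mathbb Z_{n_b}$, where $n_b$ is given in Table I. Every $n_b$ divides 112. If $B\ne111$, then

$$Y=\big(B,\ (J_1+J_2+J_3)\bmod n_B\big).$$

If $B=111$, the output is uniform on the 49 pairs.

**Table I.** The moduli in Example 3.

| $b_1b_2b_3$ | 000 | 100 | 010 | 001 | 110 | 101 | 011 |
|---|---|---|---|---|---|---|---|
| $n_b$ | 14 | 16 | 4 | 1 | 8 | 4 | 2 |

**Lemma 4.** *In Example 3, $C(S)=\log7$ and $C_m<\log7$ for every $m$. The strict inequality remains true if the functions in (4) are replaced by a product of conditional PMFs $\prod_ip(x_i|v_i,Q)$.*

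The proof is in Appendix E.

## VII. Conclusion

Uniformly random local maps into a finite group yield one family of inequalities that strictly improves the CES scheme with a linear layer. For sources that are uniform on a group, these inequalities give the optimal rate over every discrete memoryless MAC. For other sources we have shown only that they are sufficient.

## Appendix A: Proof of Theorem 1

We need the following form of Goursat's lemma.

**Lemma 5.** *Let $\mathcal F$ be a group of maps from a finite set to $G$, under pointwise multiplication, that contains the constant maps. For points $a,a'$ of the set, let*

$$N_{\mathcal F}(a,a')=\{\phi(a)^{-1}\phi(a'):\phi\in\mathcal F\}.$$

*This is a normal subgroup of $G$. If $\Phi$ is uniform on $\mathcal F$, then $\Phi(a)$ is uniform on $G$. Given $\Phi(a)=v$, the value $\Phi(a')$ is uniform on $vN_{\mathcal F}(a,a')$.*

*Proof.* Evaluation at any point is a homomorphism $\mathcal F\to G$. It is onto because of the constants, so $\Phi(a)$ is uniform.

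Let $\mathcal K$ be the kernel of evaluation at $a$. For every $\phi\in\mathcal F$, the map $\phi(a)^{-1}\phi$ lies in $\mathcal K$. Hence $N_{\mathcal F}(a,a')$ is the image of $\mathcal K$ under evaluation at $a'$. The image of a normal subgroup under a surjective homomorphism is normal.

Given $\Phi(a)=v$, the map $\Phi$ is uniform on $v\mathcal K$. The last claim follows. ∎

We now bound the error probability. By Lemma 5, the $V(t)$ are i.i.d. uniform given $\mathbf S$. So the tuples $(S(t),V(t),Q(t),X(t),Y(t))$ are i.i.d. with the distribution in the theorem.

Let $w(y|s,v,Q)$ be the probability of output $y$ when the inputs are $f_i(s_i,v_i,Q)$. The decoder maximizes

$$\Lambda(\tilde{\mathbf s})=\prod_{t=1}^np(\tilde s(t))\,w\big(Y(t)\,\big|\,\tilde s(t),\Phi_t(\tilde{\mathbf s}),Q(t)\big).$$

An error requires $\Lambda(\tilde{\mathbf s})\ge\Lambda(\mathbf S)$ for some $\tilde{\mathbf s}\in\Omega^n\setminus\{\mathbf S\}$. Partition these competitors into the classes

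$$\mathcal E_N=\{\tilde{\mathbf s}\ne\mathbf S:\ N_{\mathcal F_n}(\mathbf S,\tilde{\mathbf s})=N\}.$$

For each $\tau\in\mathcal F_1$ and each $t$, the map $\mathbf s\mapsto\tau(s(t))$ belongs to $\mathcal F_n$. Therefore every $\tilde{\mathbf s}\in\mathcal E_N$ satisfies

$$T_N(\tilde s(t))=T_N(S(t)),\qquad t=1,\dots,n.\tag{5}$$

**Case 1, $H(S|T_N)=0$:** The map $T_N$ is injective on $\Omega$. By (5), $\mathcal E_N$ is empty.

**Case 2, $H(S|T_N)>0$:** Condition on $\mathcal O=(\mathbf S,\mathbf V,\mathbf Q,\mathbf Y)$, which fixes $\mathcal E_N$ and $\Lambda(\mathbf S)>0$. The output depends on the maps $\Phi_t$ only through $\mathbf V$. So these maps remain independent, and each is uniform subject to $\Phi_t(\mathbf S)=V(t)$. By Lemma 5 and (5),

$$\mathbb E\Big[\sum_{\tilde{\mathbf s}\in\mathcal E_N}\Lambda(\tilde{\mathbf s})\,\Big|\,\mathcal O\Big]\le\prod_{t=1}^n\ \sum_{\tilde s:\,T_N(\tilde s)=T_N(S(t))}\frac{p(\tilde s)}{|N|}\sum_{\tilde v\in V(t)N}w\big(Y(t)|\tilde s,\tilde v,Q(t)\big).$$

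Since $S,V,Q$ are independent, the $t$th factor is $p(T_N)\,p(Y|T_N,VN,Q)$ evaluated at time $t$. By Markov's inequality, some member of $\mathcal E_N$ scores at least $\Lambda(\mathbf S)$ with probability at most

$$\mathbb E\min\Big\{1,\ 2^{-\sum_t\imath_N(t)}\Big\},\qquad\text{where}\quad\imath_N=\log\frac{p(S|T_N)\,p(Y|X)}{p(Y|T_N,VN,Q)}.\tag{6}$$

The variables $\imath_N(t)$ are i.i.d. with mean $I(X;Y|T_N,VN,Q)-H(S|T_N)$, which is positive by (3). So (6) tends to zero by the law of large numbers.

The number of normal subgroups does not depend on $n$. A union bound over $N$ completes the proof. ∎

## Appendix B: Proofs of Proposition 2 and Corollary 1

The next lemma lets us verify (3) without computing $T_N$ exactly.

**Lemma 6.** *In the setting of Theorem 1, let $Z$ be a function of $T_N$, and let $B$ be a function of $V$ that determines $VN$. Then $H(S|Z)\prec I(X;Y|Z,B,Q)$ implies (3) for $N$.*

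*Proof.* If $H(S|Z)=0$, then $H(S|T_N)=0$. Otherwise,

$$
\begin{aligned}
I(X;Y|T_N,VN,Q)&\ge H(Y|T_N,B,Q)-H(Y|X)\\
&\ge I(X;Y|Z,B,Q)-H(T_N|Z)\\
&>H(S|Z)-H(T_N|Z)=H(S|T_N).\qquad∎
\end{aligned}
$$

*Proof of Proposition 2.* The left sides of (2) do not depend on the conditional PMFs in (1), and the right sides are continuous in them. We may therefore assume that the PMFs of the $U_A$ in (1), including those of the inputs, have entries that are multiples of $1/\mu$ for some integer $\mu$.

Take independent uniform variables $R_A\in\mathbb Z_\mu$, one for each of the seven nonempty sets $A$. We can realize $U_A$ as a function of $R_A$, $W_A$, the variables $U_{A'}$ with $A'\supsetneq A$, and also $V_i$ when $A=\{i\}$.

Let $G=L_q\times\mathbb Z_\mu^7$, where the $i$th component of $(v,r)$ is $(v_i,(r_A)_{A\ni i})$. Then $(V,R)$ is uniform on $G$, and $X_i$ is a function of $S_i$ and the $i$th component of $(V,R)$. Take $Q$ constant.

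Fix a subgroup $N$ of $G$, and let $g_A$ generate the factor $\mathbb Z_\mu$ indexed by $A$. Let $\mathcal A$ consist of all sets $A$ with $g_A\notin N$, together with their supersets. Let

$$D=\{v\in N\cap L_q:\ v_i=0\text{ whenever }\{i\}\in\mathcal A\}.$$

The pair $(\mathcal A,D)$ is admissible. We apply Lemma 6 with $Z=(W_{\mathcal A},T+D)$ and $B=(V+D,R_{\mathcal A})$.

First, $T_N$ determines $Z$. The maps $s\mapsto\mathbb 1\{W_A=w\}\,g_A$ are local, so $T_N$ determines $W_A$ whenever $g_A\notin N$. Hence it determines $W_{\mathcal A}$, and with it $T_i$ for each $\{i\}\in\mathcal A$. The map $s\mapsto(T,0)$ is local too, so $T_N$ determines $T+(N\cap L_q)$. Together these give $T+D$.

Second, $B$ determines $(V,R)+N$, because $N$ contains $D$ and every $g_A$ with $A\notin\mathcal A$.

Third, admissibility makes $U_{\mathcal A}$ a function of $(Z,B)$. Given $(Z,V+D)$, the pair $(R_{\mathcal A},U_{\mathcal A})$ is therefore independent of $(S,V,R_{\mathcal A^c})$. Since $X$ is a function of $(S,V,R_{\mathcal A^c},U_{\mathcal A})$, we obtain the Markov chain

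$$R_{\mathcal A}\leftrightarrow(Z,V+D,U_{\mathcal A})\leftrightarrow(X,Y).$$

Thus $I(X;Y|Z,B)=I(X;Y|Z,V+D,U_{\mathcal A})$, which is the right side of (2). Lemma 6 now gives (3). ∎

*Proof of Corollary 1.* Assume $\rho>0$ and take positive integers $a,b$ with $a/b<\rho$. Apply Theorem 1 to blocks $\mathbf S$ of $a$ source symbols and blocks of $b$ channel uses. Use the group $G^{mb}$ and $b$ independent copies of $(V,Q,X,Y)$.

Let $\iota_j:G\to G^{mb}$ be the inclusion of the $j$th factor. Given a normal subgroup $M$ of $G^{mb}$, put $N=\bigcap_j\iota_j^{-1}(M)$. Then $N$ is normal in $G$ and $N^{mb}\subseteq M$. So $B=\mathbf VN^{mb}$ determines $\mathbf VM$.

The maps $\mathbf s\mapsto\iota_j(s(t))$ are local. If $T_M(\mathbf s)=T_M(\mathbf s')$, then $\iota_j(s(t)^{-1}s'(t))\in M$ for all $j$ and $t$. Hence $T_M$ determines $Z=\mathbf SN^a$. Finally,

$$H(\mathbf S|Z)=aH(S|SN)\prec b\,I(X;Y|VN^m,Q)=I(\mathbf X;\mathbf Y|Z,B,\mathbf Q).$$

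By Lemma 6 and Theorem 1 there are $(an,bn)$ codes with vanishing error, so $C(S)\ge a/b$. Let $a/b\uparrow\rho$. If $\rho>1$, the choice $a=b=1$ proves the last statement. ∎

## Appendix C: Proof of Lemma 1

Let $\mathcal P$ be the group of maps $G^m\to G$ generated by the constants and the $m$ coordinate maps. Every $\psi\in\mathcal P$ is local. For every normal $N$ it also satisfies

$$aN^m=a'N^m\ \Longrightarrow\ \psi(a)N=\psi(a')N,\tag{7}$$

since both properties hold for the generators and pass to products and inverses. The normal subgroup $N_{\mathcal P}(a,a')$ contains each $a(j)^{-1}a'(j)$. By (7), it is the smallest normal subgroup that does so.

Take $Q$ and $f_i$ attaining $C_k$. Let $\tilde V$ be uniform on $G^m$ and let $\Psi=(\Psi_1,\dots,\Psi_k)$ be uniform on $\mathcal P^k$, with $\tilde V,\Psi,Q$ independent. Set

$$V=\Psi(\tilde V),\qquad X_i=f_i(V_i,Q).$$

By Lemma 5, $V$ is uniform on $G^k$, so $(V,Q,X,Y)$ has its original distribution. Also, $X_i$ is a function of $\tilde V_i$ and $(Q,\Psi)$. This is a feasible choice for $C_m$ with time-sharing variable $(Q,\Psi)$.

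Fix a nontrivial normal $N$. Put $B=VN^k$ and $J=(\tilde VN^m,\Psi)$. By (7), $B$ is a function of $J$. In passing to the new choice, the numerator in (4) drops by $H(Y|B,Q)-H(Y|J,Q)$.

Fix a value of $Q$, and let $w(y|v)$ be the resulting channel from $V$ to $Y$. By Jensen's inequality,

$$H(Y|B)-H(Y|J)=\mathbb E\log\frac{p(Y|J)}{p(Y|B)}\le\log\mathbb E\sum_y\frac{p(y|J)^2}{p(y|B)},\tag{8}$$

where the sums here and below run over $y$ with $p(y|B)>0$.

Let $\Delta$ be uniform on $N^m$ and independent of everything else, and set $V'=\Psi(\tilde V\Delta)$. Given $J$, the points $\tilde V$ and $\tilde V\Delta$ are independent and uniform on their coset. So the last expectation in (8) equals

$$\mathbb E\sum_y\frac{w(y|V)\,w(y|V')}{p(y|B)}.\tag{9}$$

Condition on $(\tilde V,\Delta)$. By Lemma 5, $V$ is still uniform on $G^k$. There are two cases.

**Case 1:** The smallest normal subgroup of $G$ containing all coordinates of $\Delta$ is $N$. By Lemma 5, $V'$ is uniform on the coset $B$ given $V$. Averaging $w(y|V')$ gives $p(y|B)$, so the conditional value of (9) is $1$.

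**Case 2:** All coordinates of $\Delta$ lie in a normal subgroup of $G$ that is properly contained in $N$. Use $w(y|V')\le1$ and $\mathbb E[w(y|V)\mid B]=p(y|B)$. The conditional value of (9) is then at most $|\mathcal Y|$.

At most $\nu$ normal subgroups are properly contained in $N$, and each has index at least $2$ in $N$. So Case 2 has probability at most $\nu2^{-m}$, and (8) is at most $\log(1+\nu|\mathcal Y|2^{-m})$.

Average over $Q$ and divide by $\log|N|\ge1$. The construction does not depend on $N$, so the lemma follows. ∎

## Appendix D: Proof of Lemma 2

Let $\mathbf S$ be a block of length $\ell$. Each pair $(\mathbf S_i,\mathbf S_j)$ has full support, so $W_A$ is constant for $|A|\ge2$.

We first identify the additive common parts. If $T_i=\tau_i(\mathbf S_i)$, then

$$\tau_1(a)+\tau_2(b)+\tau_3(-a-b)=0\quad\text{for all }a,b\in\mathbb Z_r^\ell .$$

Subtract $\tau_i(0)$ from each $\tau_i$. Setting $b=0$ and then $a=0$ gives $\tau_1(a)=\tau_2(a)=-\tau_3(-a)$. The equation then says that all three maps are the same homomorphism. Hence $T$ is constant in odd characteristic, and is a function of $\mathbf S\bmod2$ in characteristic two. This holds for values in any finite vector space.

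Next we bound what independent inputs can convey. Let $E$ equal $X$ if the inputs sum to zero, and an erasure otherwise. Suppose the $X_i$ are independent with PMFs $p_i$. Then $H(E)$ is the sum of the erasure term and the three terms

$$\sum_{x_1+x_2+x_3=0}p_1(x_1)p_2(x_2)p_3(x_3)\log\frac1{p_i(x_i)},\qquad i=1,2,3.$$

In the $i$th term, $x_i$ is determined by the other two inputs. Since $-u\log u<0.54$ on $[0,1]$, each of the four terms is below $0.54$. So $H(E)<3$.

Now let $\mathcal A$ consist of all sets of size at least two, so that $(\mathcal A,D)$ is admissible for every subspace $D$. Put

$$\Gamma=(U_{\mathcal A},T+D,V+D),\qquad h=H(\mathbf S|T+D).$$

By (1), the three inputs are independent given $(\mathbf S,V,U_{\mathcal A})$. Hence

$$H(E(t)|\Gamma)\le H(\mathbf S,V|\Gamma)+3\le h+\log|D|+3.$$

The channel outputs $E(t)$ when an independent $\mathrm{Be}(\lambda)$ variable $\Theta(t)$ equals one, and an erasure otherwise. Therefore

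$$I(\mathbf X;\mathbf Y|\Gamma)\le H(\mathbf Y|\Gamma,\boldsymbol\Theta)\le\lambda\ell\,(h+\log|D|+3).$$

Choose $D=L_2$ if $r=q=2$, and $D=\{0\}$ otherwise. In all cases $h\ge\ell\beta>0$ and $\log|D|+3\le c$. Thus

$$I(\mathbf X;\mathbf Y|\Gamma)\le\lambda(\ell+c/\beta)\,h\le h,$$

which violates (2). For $r=4$ we used $D=\{0\}$, so the alphabet of $V$ played no role. ∎

## Appendix E: Proof of Lemma 4

**The optimal rate.** Corollary 2 gives $C(S)\le\frac12\log49=\log7$.

For the reverse inequality, let $m$ be a multiple of four and split the coordinates into equal blocks numbered $0,1,2,3$. Set $B_i=1$ exactly when block $0$ of $V_i$ is nonzero and its first $1$ is at a position congruent to $i$ modulo $3$, counting from position $1$. Let $J_i$ be block $i$ of $V_i$, read as an integer modulo $112$.

If three nonzero binary vectors sum to zero, two of them have their first $1$ at the same position. Hence $B\ne111$, and the channel acts deterministically. The $B_i$ are pairwise independent, and their means tend to $4/7$, $2/7$, $1/7$ as $m\to\infty$. These facts determine the limiting distribution of $B$, which is $n_b/49$.

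For $j\ne i$, the variable $J_j$ is asymptotically uniform. It is independent of the collection formed by $V_i$, $B$ and the other two $J$'s. So $H(Y)\to\log49$ and

$$\liminf_{m\to\infty}H(Y|V_i)\ge\sum_b\frac{n_b}{49}\log n_b=\log49-\sum_b\frac{n_b}{49}\log\frac{49}{n_b}\ge\log7,$$

because $b$ takes seven values. Corollary 2 gives $C(S)\ge\log7$.

**No finite $m$ attains it.** For fixed $m$, the set of conditional PMFs $p(x_i|v_i)$ is compact, and conditioning on $Q$ only averages over it. It therefore suffices to rule out $I(X;Y)=\log49$.

That equality forces $H(Y|X)=0$ and a uniform $Y$. Then $P(B=111)=0$ and $P(B=b)=n_b/49$. The sets

$$A_i=\{v\in\mathbb F_2^m:\ P(B_i=1|V_i=v)>0\}$$

have densities at least $4/7$, $2/7$, $1/7$, respectively, and $A_1$ is disjoint from $A_2+A_3$.

Let $F=\{g:g+A_2+A_3=A_2+A_3\}$. Kneser's theorem [17], valid for nonempty subsets of a finite Abelian group, states that

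$$|A_2+A_3|\ge|A_2+F|+|A_3+F|-|F|.$$

The sumset is a union of cosets of $F$, so it is also disjoint from $A_1+F$. If $F$ has index $2^k$, counting cosets gives

$$2^k\ge\Big\lceil\frac{4\cdot2^k}7\Big\rceil+\Big\lceil\frac{2\cdot2^k}7\Big\rceil+\Big\lceil\frac{2^k}7\Big\rceil-1.$$

The three numerators are congruent to $1,2,4$ modulo $7$ in some order. Rounding up therefore adds $(6+5+3)/7=2$. The right side equals $2^k+1$, a contradiction. ∎

## Appendix F: The Additional Inequalities for Odd $q$

We show that the inequalities listed in [9, Theorem 1] do not suffice when $q$ is an odd prime.

Let $S$ be uniform on $L_q$ and let the inputs lie in $\mathbb F_q^2$. With probability $\delta>0$ the channel outputs the pair $(X_1,X_2)$. Otherwise it outputs a single element of $\mathbb F_q^2$. This element is $X_1-X_2$ if the inputs sum to zero, and is uniform if they do not.

Take $T=S$ and $X_i=(S_i,V_i)$, with the other auxiliary variables constant. Then

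$$I(X;Y)=2(1+\delta)\log q>H(S),\qquad I(X;Y|S_i,V_i)=2\log q>H(S|S_i).$$

Every other inequality of [9] has left side zero. So all of those conditions hold.

Suppose that $C(S)\ge1$. By Corollary 2, some choice of $m$, $Q$ and $f_i$ satisfies

$$I(X;Y|Q)\ge2(1-\delta)\log q,\qquad I(X;Y|V_1-V_2,Q)\ge(1-\delta)\log q.\tag{10}$$

Let $\eta$ be the probability that the inputs have nonzero sum. Since $I(X;Y|Q)\le\big(4\delta+2(1-\delta)(1-\eta)\big)\log q$, the first inequality gives $\eta\le2\delta/(1-\delta)$.

Let $\Delta$ be independent and uniform on $\mathbb F_q^m$, and put $X_i'=f_i(V_i+\Delta,Q)$ for $i=1,2$. Each of $X_1'+X_2$ and $X_1+X_2'$ equals $-f_3(V_3-\Delta,Q)$ with probability $1-\eta$. So $X_1-X_2=X_1'-X_2'$ with probability at least $1-2\eta$, and

$$P(Y\ne X_1'-X_2')\le\delta+3\eta .$$

Given $(V_1-V_2,Q)$, the output $Y$ is independent of $X_1'-X_2'$. Hence

$$I(X;Y|V_1-V_2,Q)\le H(Y|X_1'-X_2').$$

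By Fano's inequality, the right side tends to zero with $\delta$, uniformly in $m$. This contradicts (10) for small $\delta$, so the source cannot be reliably transmitted. ∎
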